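\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Sharp Limits for Predicting Future Change-points\\ in Threshold Autoregressive State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy with which past change-points can be detected and located is well understood. We study the same question for change-points that have not yet occurred, in the threshold autoregressive state space model, where the regime changes when a latent random walk crosses a threshold. We assume that the cycles of regimes are long and nearly regular, that the regimes are comparably separated, and that the walk has a normal or stable limit of index $\gamma\in(1,2]$. Let $\Delta$ be the mean cycle length, $\nu$ its relative fluctuation and $\kappa$ the size of the changes. From a long enough record, the next change-point can be predicted with error $o(\Delta)$ if and only if $\kappa^2\Delta/\nu^\gamma\to\infty$, and we find the optimal rate. Hence changes that are far too weak to be detected individually can be predicted. When $\nu^\gamma\ll\kappa^2\Delta\ll1/\nu$, we obtain the exact asymptotic risk and a universal limit for the predictive distribution. In this range, the optimal mean squared error of predicting a change-point is asymptotically $1+1/\gamma$ times that of estimating it afterwards from past and future data. For gamma increments the factor is $3/2$. In the same range, if only $\gamma$ and the orders of magnitude of $\Delta$, $\nu$ and $\kappa$ are known, a plug-in forecast reproduces the optimal predictive distribution at a logarithmic cost in sample size.
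\end{abstract}

keywords: Detection boundary, Forecast, Mutual information, Nonlinear filtering, State space model, Structural break.

\section{Introduction}

Both main branches of change-point analysis have a theory of what is achievable. Let $\kappa$ be the size of a change in units of the noise, and let $\Delta$ be the order of the spacing between changes. In on-line monitoring, the detection delay is of order $\kappa^{-2}$, up to a factor set by the false alarm rate \citep{Lorden}. In off-line analysis, a change can be detected only if $\kappa^2\Delta$ is large, and it can then be located to within order $\kappa^{-2}$ \citep{WYR,Verzelen}.

Less is known about change-points that lie in the future. \citet{Agudelo} extended Bayesian on-line detection so as to infer the time to the next change. \citet{CLYZ} introduced the threshold autoregressive state space (TASS) model, in which an increasing latent random walk travels around a circle and the regime changes whenever the walk crosses a threshold. They constructed predictors and prediction intervals for future change-points and assessed them numerically. Their theory concerns stationarity and the estimation of the parameters and of the latent path. It leaves open when prediction is possible, how accurate it can be, and how much is lost by predicting a change instead of waiting for it.

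We answer these questions for long and nearly regular cycles. The changes may affect the mean, the autoregressive coefficient and the variance. The increments of the walk need not be gamma distributed: we assume that the walk has a normal or stable limit of index $\gamma\in(1,2]$. Let $\nu\to0$ be the relative fluctuation of the length of a cycle, and put
\[
h=\Big(\frac{\nu^\gamma}{\kappa^2\Delta}\Big)^{1/(1+\gamma)} .
\]
Under Assumptions \ref{as1} and \ref{as2} below, we prove three results.

First, with known parameters and a long enough record, the optimal prediction error is of order $\Delta\min(1,h+\nu)$ (Theorem \ref{thm1}). The boundary of predictability is therefore $\kappa^2\Delta\asymp\nu^\gamma$, and nothing happens at the detection boundary $\kappa^2\Delta\asymp1$. For gamma increments of fixed shape, detecting an individual change requires $\kappa\gtrsim\Delta^{-1/2}$, whereas predicting it requires only $\kappa\gg\Delta^{-1}$.

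Second, in the range $\nu\ll h\ll1$ we find the exact asymptotic risk and a limit law for the predictive distribution that depends only on $\gamma$ (Theorem \ref{thm2}). Throughout this range,
\[
\frac{\text{optimal mean squared error from the past alone}}{\text{optimal mean squared error from the past and the future}}\ \longrightarrow\ 1+\frac1\gamma ,
\]
whatever the thresholds, the type of change and the signal strength.

Third, in the same range the optimal predictive distribution can be learned (Theorem \ref{thm3}). The number of regimes, the thresholds, the autoregressive parameters and the law of the increments may all be unknown, provided that $\gamma$ is known and $\Delta$, $\nu$ and $\kappa$ are known up to constant factors. The resulting prediction intervals have asymptotically exact conditional coverage.

The posterior distribution of the latent walk has no closed form, and it pools information from an unbounded number of cycles. We bound its risk above and below by the risks of problems on finite windows, in which extra information is supplied. These problems converge to the tracking of a randomly moving edge in space--time white noise. Identities between mutual information and estimation error then show that the extra information is negligible, and a scaling argument gives the factor $1+1/\gamma$.

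Section 2 sets out the model and relates the results to earlier work. Section 3 treats inference on the latent process, and Section 4 contains the three theorems. All proofs are in the Appendix.

\section{Threshold Autoregressive State Space Model}

\subsection{Model specification}

Let $Y_0$ be uniform on $[0,1)$, and let $Y_t-Y_{t-1}=\epsilon_t$, $t\in\mathbb Z$, where the $\epsilon_t\ge0$ are i.i.d.\ with mean $1/\Delta$ and independent of $Y_0$. We call $Y_t \bmod 1$ the phase. Given thresholds $0=r_0<\dots<r_m=1$, put $\ell_j=r_j-r_{j-1}$, and let $S(y)=j$ if $y\bmod1\in[r_{j-1},r_j)$. The regime at time $t$ is $S_t=S(Y_t)$. The observed series is the stationary solution of
\begin{equation}\label{model}
X_t=a_{S_t}+\phi_{S_t}(X_{t-1}-a_{S_t})+\sigma_{S_t}e_t ,
\end{equation}
where the $e_t$ are i.i.d.\ $N(0,1)$ and independent of $Y$. With gamma increments this is the TASS$(m)$ model of \citet{CLYZ}.

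The present time is $0$ and the data are $X_{-n:0}=(X_{-n},\dots,X_0)$. Let $D_k(y)$ be the distance from $y$ to the $k$th point of $\{r_1,\dots,r_m\}+\mathbb Z$ strictly above $y$. For a fixed $k\geq1$, the target is the $k$th future change-point
\[
\tau_k=\min\{t\ge1:\ Y_t-Y_0\ge D_k(Y_0)\}.
\]

Write $\psi_j=(a_j,\phi_j,\sigma_j)$, with indices taken modulo $m$. The size of the changes is measured in the Fisher metric of the AR(1) model: $\kappa^2=\sum_{j=1}^m\kappa_j^2$, where
\[
\kappa_j^2=\frac{(1-\phi_j)^2(a_{j+1}-a_j)^2}{\sigma_j^2}+\frac{(\phi_{j+1}-\phi_j)^2}{1-\phi_j^2}+\frac{2(\sigma_{j+1}-\sigma_j)^2}{\sigma_j^2}.
\]
All parameters may depend on $n$. Limits are taken as $n\to\infty$, inequalities are asserted for large $n$, and $c,C$ denote positive constants that do not depend on $n$.

\begin{assumption}\label{as1}
We have $m\ge2$ and $\ell_j\ge c$. The $\psi_j$ lie in a fixed compact box in $\mathbb R\times(-1,1)\times(0,\infty)$, and $|\psi_i-\psi_j|\ge c\kappa>0$ for $i\ne j$.
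\end{assumption}

Fix $\gamma\in(1,2]$. Let $B$ be the centered stable L\'evy process with $Ee^{-zB_u}=e^{uz^\gamma/2}$ for $z\ge0$. For $\gamma=2$ it is standard Brownian motion. Put $Z_N=\sum_{t=1}^N(\epsilon_t-1/\Delta)$.

\begin{assumption}\label{as2}
There are $p\in(1,2]$ and numbers $\nu\to0$ with $\nu\Delta\to\infty$ for which the following holds with $w_N=\nu(N/\Delta)^{1/\gamma}$. For all $N\ge\Delta$ we have $\|Z_N\|_p\le Cw_N$, and $Z_N/w_N\overset{d}{\to}B_1$ along every sequence $N\ge\Delta$.
\end{assumption}

By Doob's inequality and the invariance principle of \citet{Skorokhod}, for $N\ge\Delta$,
\begin{equation}\label{fclt}
\big\|\max_{t\le N}|Z_t|\big\|_p\le Cw_N,\qquad (Z_{\lfloor uN\rfloor}/w_N)_{u\ge0}\overset{d}{\to}B\ \text{ in the Skorokhod topology}.
\end{equation}

\begin{remark}\rm
For Gamma$(\alpha,\beta)$ increments, take $\gamma=p=2$, $\Delta=\beta/\alpha$ and $\nu=\beta^{-1/2}$. The fourth-order Lyapunov ratio of $Z_N$ is at most $(3\alpha+6)/\beta$, so Assumption \ref{as2} holds whenever $\beta\to\infty$ and $\alpha^2/\beta\to0$. It also holds if $\Delta\to\infty$ and $\Delta\epsilon_t$ has a fixed law with $P(\Delta\epsilon_t>x)\sim cx^{-\gamma}$, $\gamma<2$. In that case $\nu$ is a constant multiple of $\Delta^{1/\gamma-1}$ and any $p\in(1,\gamma)$ will do \citep{IL}.
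\end{remark}

Over $N$ observations the phase wanders by about $w_N$. A phase that did not wander could be estimated from them to within about $1/(\kappa^2N)$. The two errors balance at
\begin{equation}\label{scales}
h=\Big(\frac{\nu^\gamma}{\kappa^2\Delta}\Big)^{1/(1+\gamma)},\qquad T=\Big\lceil\frac1{\kappa^2h}\Big\rceil .
\end{equation}
We say that the model is in the \emph{pooling range} if
\begin{equation}\label{pool}
h\to0\ \text{ and }\ h/\nu\to\infty,\qquad\text{that is,}\qquad \nu^\gamma\ll\kappa^2\Delta\ll1/\nu .
\end{equation}
In this range $\kappa\to0$, $h\Delta\to\infty$, $\kappa^2Th\to1$, $w_T\sim h$ and $T/\Delta\sim(h/\nu)^\gamma\to\infty$.

\subsection{Comparisons with existing results}

If the cycles have no fluctuation, the phase is a single unknown number. \citet{HK} studied this case for diffusions and obtained the limit experiment of \citet{IH}, which also governs an isolated change-point. In the TASS model the phase is a random path and the limit experiment is different. For $\gamma=2$, the balance behind \eqref{scales} is the cube-root balance known from learning under drifting distributions \citep{BL}. Bayesian tracking of a random walk from noisy images has been studied by the methods of statistical physics \citep{KL,MN}. There the images show a spot, whereas in our limit problem they show an edge.

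The gain from future data is known in some regular models. In linearized tracking of a Brownian phase, smoothing halves the mean squared error of filtering, and \citet{Laverick} found the factor for other power-law spectra. \citet{BT} showed that future data are asymptotically useless for estimating a first-passage time of a Gaussian walk that is itself observed in noise. In the TASS model the walk is seen only through a discontinuous function, so that these linear methods do not apply. We use instead the identities of \citet{Duncan} and \citet{GSV}. The idea of combining them to compare filtering with smoothing is due to the latter authors.

Finally, \citet{HJW} determined the minimax cost of not knowing the model when predicting the next symbol of a finite hidden Markov chain or a renewal process. Our targets are unobserved change-points, and our main concern is the optimal risk itself.

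\subsection{Probabilistic properties}

Assumptions \ref{as1} and \ref{as2} are in force from now on. Let $l_t(j)$ be the logarithm of the conditional density of $X_t$ given $X_{t-1}$ in regime $j$.

\begin{lemma}\label{gauss}
There is a constant $\lambda<1$ such that the following hold conditionally on $Y$.
\begin{enumerate}
\item[(a)] $X$ is Gaussian with $|\mathrm{Cov}(X_s,X_t)|\le C\lambda^{|s-t|}$. The mean and variance of $X_t$ differ from their stationary values in regime $S_t$ by at most $C\kappa\lambda^u$, where $u$ is the time since the last change of regime.
\item[(b)] For $j\ne S_t$, the mean of $l_t(S_t)-l_t(j)$ lies in $[c\kappa^2,C\kappa^2]$.
\item[(c)] Consider a sum of $N$ centered quadratic polynomials in pairs $(X_{t-1},X_t)$, with bounded coefficients and with each $t$ used a bounded number of times. Its sixth moment is at most $CN^3$.
\end{enumerate}
\end{lemma}

Let $\chi_r(y,y')=|\lfloor y-r\rfloor-\lfloor y'-r\rfloor|$ be the number of points of $r+\mathbb Z$ that separate $y$ from $y'$. If $S(y)\ne S(y')$, then $\sum_j\chi_{r_j}(y,y')\ge1$.

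\begin{lemma}\label{count}
The following hold uniformly in $r$, and also with time reversed.
\begin{enumerate}
\item[(a)] Let $N\ge\Delta$, and suppose that $|y_t-y-t/\Delta|\le w$ and $|y_t'-y'-t/\Delta|\le w$ for $1\le t\le N$. Then
\[
\Big|\sum_{t=1}^N\chi_r(y_t,y_t')-N|y-y'|\Big|\le C\big(Nw+N/\Delta+\Delta|y-y'|\big).
\]
\item[(b)] Assume \eqref{pool}. Let $Y,Y'$ be arbitrarily coupled paths, each with the law of increments of the model, such that $E|Y_0-Y_0'|=O(h)$. If $N/\Delta\to\infty$ and $N=O(T)$, then
\[
E\Big|\sum_{t=1}^N\big\{\chi_r(Y_t,Y_t')-|Y_t-Y_t'|\big\}\Big|=o(Nh).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{passage}
For $q\in\{p,2\}$, we have $E|\tau_k/\Delta-D_k(Y_0)|^q\le C\nu^p$. In particular, $\tau_k=\Delta D_k(Y_0)+O_P(\nu\Delta)$.
\end{lemma}

\section{Inference on the Latent Process}

\subsection{Folded likelihood estimator}

Let $d$ be the distance on the circle $\mathbb R/\mathbb Z$, and put $N_0=T+\lceil4\Delta\rceil$. We fold the last $N_0$ observations onto one cycle, ignore the fluctuations of the walk, and let $\hat Y$ be a maximizer over $y\in[0,1)$ of
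\[
L(y)=\sum_{-N_0<t\le0}l_t\big(S(y+t/\Delta)\big).
\]

\begin{lemma}\label{pilot}
$\|d(\hat Y,Y_0)\|_p\le C(h+\nu)$.
\end{lemma}

\subsection{The limit problem}

Put $f_b=1_{(-\infty,b)}-1_{(-\infty,0)}\in L^2(\mathbb R)$, so that $\|f_b-f_{b'}\|^2=|b-b'|$. In the limit problem one observes
\begin{equation}\label{edge}
\cX(du,dx)=\sqrt s\,f_{B_u}(x)\,du\,dx+\mathcal W(du,dx),\qquad 0\le u\le A,\quad x\in\mathbb R,
\end{equation}
where $\mathcal W$ is white noise independent of $B$. Unless stated otherwise, $s=1$. We need two kinds of version.
\begin{itemize}
\item In version $M$, where $M\ge0$, the process $B$ starts from an independent uniform point of $[-M,M]$.
\item In the shuffled version, denoted by $\sh$, $B_0=0$ and $A$ is an integer. The observer is also given the pieces $(B_{i+u}-B_i)_{0\le u\le1}$, $0\le i<A$, in random order.
\end{itemize}
In version $v$, let $B'$ be a draw from the posterior distribution of $B$, and put
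\[
g_v(u,A)=\tfrac12E|B_u-B_u'| .
\]
This is the minimum mean squared error for estimating $f_{B_u}$.

\begin{prop}\label{limit}
The limit $c_\gamma=\lim_{A\to\infty}g_0(A,A)$ exists in $(0,\infty)$. For every $M$ and every version $v$, as $A\to\infty$,
\[
\frac1A\int_0^Ag_M(u,u)\,du\to c_\gamma,\qquad \frac1A\int_0^Ag_v(u,A)\,du\to\frac{\gamma}{1+\gamma}\,c_\gamma .
\]
Moreover, $0.67<(2\pi)^{1/3}/e\le c_2\le(2/3)^{1/3}<0.88$.
\end{prop}

\subsection{Posterior distribution of the phase}

For a $\sigma$-field $\cG$, let $\pi_\cG$ be the conditional law of $Y_0$ given $\cG$, and let $Y'$ be a conditionally independent copy of $Y$ given $\cG$. Let $F_\cG$ be the random distribution function of $(y-Y_0)/h$ under $\pi_\cG(dy)$, where $y-Y_0$ is reduced to $[-\frac12,\frac12)$. With $H_a$ the half circle $[a,a+\frac12)$, define
\[
G(\cG)=\tfrac12E\,d(Y_0,Y_0'),\qquad \cD(\pi,\pi')=\frac12\int_0^1\{\pi(H_a)-\pi'(H_a)\}^2da .
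\]
Since $d(y,y')=\frac12\int_0^1|1_{H_a}(y)-1_{H_a}(y')|\,da$, we have $G(\cG)=\frac12\int_0^1E\,\Var\{1_{H_a}(Y_0)\mid\cG\}\,da$. Therefore
\begin{equation}\label{pyth}
G(\cG)-G(\cG')=E\,\cD(\pi_\cG,\pi_{\cG'})\ge0\qquad\text{if }\cG\subset\cG' .
\end{equation}

Each version of the limit problem has a counterpart in the TASS model. Fix $A>0$ and $u\in[0,A]$, and put $t_0=-\lfloor uT\rfloor$ and $t_1=t_0+\lfloor AT\rfloor$. In version $M$, let $\Gamma=Y_{t_0}-Mh\xi\bmod1$, where $\xi$ is independent and uniform on $[-1,1]$. In the shuffled version, let $\Gamma$ consist of $Y_{t_0}\bmod1$ and the next $A$ blocks of $T$ increments, with the blocks in random order. Put $\cG_v=\sigma(\Gamma,X_{t_0:t_1})$.

\begin{lemma}\label{local}
Assume \eqref{pool}. Then $F_{\cG_v}$ converges in distribution to the posterior law of $B_u$ in version $v$, centered at the true value. Also, $G(\cG_v)/h\to g_v(u,A)$.
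\end{lemma}

The superscripts p and r will stand for prediction and retrospective estimation. Put
\[
c^{\rm p}=c_\gamma,\qquad c^{\rm r}=\frac{\gamma}{1+\gamma}\,c_\gamma .
\]
For a distribution function $F$, let $\mathrm{CRPS}(F)=\int\{F(x)-1(x\ge0)\}^2dx$. This is the continuous ranked probability score of $F$ when the true value is $0$ \citep{GR}.

\begin{prop}\label{phase}
Assume \eqref{pool}. Let $\cG=\sigma(X_{-n_1:n_2})$, where $n_1/T\to\infty$ and either $n_2=0$ (case $*={\rm p}$) or $n_2/T\to\infty$ (case $*={\rm r}$). Then $G(\cG)/h\to c^*$. Moreover, $F_\cG$ converges in distribution to a random distribution function on $\mathbb R$ whose law depends only on $\gamma$ and $*$, and whose expected CRPS is $c^*$.
\end{prop}

\section{Prediction of Future Change-points}

\subsection{The prediction boundary}

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and put $\rho=\Delta\min(1,h+\nu)$.
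\begin{enumerate}
\item[(a)] If $n\ge N_0$, then $\hat\tau_k=\Delta D_k(\hat Y)$ satisfies $\hat\tau_k-\tau_k=O_P(\rho)$.
\item[(b)] Let $\tilde\tau$ be any predictor based on $X_{-\infty:0}$ and the true parameters. Then $P(|\tilde\tau-\tau_k|\le\delta_n\rho)\to0$ for every sequence $\delta_n\to0$.
\item[(c)] If $\kappa^2\Delta/\nu^\gamma\to0$, then $E\{\varphi(\tau_k/\Delta)\mid X_{-\infty:0}\}-E\varphi(\tau_k/\Delta)\overset{p}{\to}0$ for every bounded Lipschitz $\varphi$.
\end{enumerate}
In particular, when $n\ge N_0$, prediction with error $o_P(\Delta)$ is possible if and only if $\kappa^2\Delta/\nu^\gamma\to\infty$.
\end{theorem}

\begin{remark}\rm
Suppose that $\nu^\gamma\ll\kappa^2\Delta\ll1$. By Lemma \ref{gauss}, any stretch of $O(\Delta)$ observations has vanishing Kullback--Leibler divergence from a stationary AR(1) series. No change can be detected from the cycles around it, and yet the next change can be predicted. Moreover, $h\Delta=o(\kappa^{-2})$ throughout the pooling range. The prediction error is thus of smaller order than the error in locating an isolated change of the same size after it has occurred.
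\end{remark}

\subsection{Prediction versus retrospective estimation}

Let $\mathcal F^{\rm p}=\sigma(X_{-n:0})$ and $\mathcal F^{\rm r}=\sigma(X_{-n:n})$. Let $\Pi_n^*$ be the image of the conditional law of $\tau_k$ given $\mathcal F^*$ under the map $t\mapsto(t-\tau_k)/(h\Delta)$.

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{as1} and \ref{as2} and condition \eqref{pool} hold, and that $n/T\to\infty$. Let $*\in\{{\rm p},{\rm r}\}$.
\begin{enumerate}
\item[(a)] $\Pi_n^*$ converges in distribution to a random probability measure $\Pi^*$ on $\mathbb R$ whose law depends only on $\gamma$ and $*$. Its expected CRPS is $c^*$.
\item[(b)] The minimum mean squared error satisfies
\[
E\,\Var(\tau_k\mid\mathcal F^*)\sim c^*\,h\Delta^2\sum_{j=1}^m\ell_j^2 .
\]
\end{enumerate}
Consequently,
\[
\lim_{n\to\infty}\frac{E\,\Var(\tau_k\mid X_{-n:0})}{E\,\Var(\tau_k\mid X_{-n:n})}=\frac{E\,\mathrm{CRPS}(\Pi^{\rm p})}{E\,\mathrm{CRPS}(\Pi^{\rm r})}=1+\frac1\gamma .
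\]
\end{theorem}

\begin{remark}\rm
The two parts describe different events. Part (a) concerns the typical error, which is of order $h\Delta$. The mean squared error is dominated by an event with probability of order $h$, on which it is unclear whether a change has just occurred or is about to occur. The same factor governs both.
\end{remark}

\subsection{Unknown parameters}

Let $\Theta_n$ be a set of models, each specified by $m$, the thresholds, the $\psi_j$, and the law of $\epsilon_t$ with its norming constant $\nu$. We call $(\Theta_n)$ \emph{admissible} if two conditions hold. First, every sequence $\theta_n\in\Theta_n$ satisfies \eqref{pool} and Assumptions \ref{as1} and \ref{as2}, with common constants and a common $\gamma$. Second, each of $\Delta$, $\nu$ and $\kappa$ varies over $\Theta_n$ by at most a constant factor. No parametric form is imposed on the increments.

\begin{theorem}\label{thm3}
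Let $(\Theta_n)$ be admissible, and suppose that $n/(T\log\Delta)\to\infty$. There is a randomized forecast distribution function $\hat F$, which depends only on $X_{-n:0}$ and $(\Theta_n)$, such that under every sequence $\theta_n\in\Theta_n$,
\[
\sup_t\big|\hat F(t)-P_{\theta_n}(\tau_k\le t\mid X_{-n:0})\big|\overset{p}{\to}0 .
\]
Hence $\hat F$ has the limit law $\Pi^{\rm p}$ of Theorem \ref{thm2}(a). For $\alpha_0\in(0,1)$, the interval between its $\alpha_0/2$ and $1-\alpha_0/2$ quantiles has length $O_P(h\Delta)$, and its coverage given $X_{-n:0}$ tends to $1-\alpha_0$ in probability.
\end{theorem}

The forecast is the predictive distribution of a model fitted by the minimum distance method of \citet{Yatracos}. We make no claim about its computational cost.

\begin{remark}\rm
The sample size is optimal up to the logarithm. Suppose that $n/T\to0$, and fix $R>0$. Adding $Rh$ to the whole latent path preserves its law modulo one and moves $\tau_k$ by $-Rh\Delta+o_P(h\Delta)$. By Lemma \ref{gauss}, it changes the conditional law of $X_{-n:0}$ by an expected divergence of at most $C\kappa^2(nRh+1)\to0$. The error of any predictor, divided by $h\Delta$, is therefore asymptotically invariant under translation. It cannot be tight, even when the parameters are known.
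\end{remark}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

\pf{Lemma \ref{gauss}}
Given $Y$, equation \eqref{model} is a Gaussian linear recursion. Let $\mu_t$ and $v_t$ be the conditional mean and variance of $X_t$, and put $\bar v_j=\sigma_j^2/(1-\phi_j^2)$. Then
\[
\mu_t-a_{S_t}=\phi_{S_t}(\mu_{t-1}-a_{S_t}),\qquad v_t-\bar v_{S_t}=\phi_{S_t}^2(v_{t-1}-\bar v_{S_t}),
\]
and the covariance of $X_s$ and $X_t$ is $v_s\prod_{s<i\le t}\phi_{S_i}$. Since $|\psi_i-\psi_j|\le C\kappa$, part (a) follows.

The mean in (b) is an expected divergence between two normal laws. With $i=S_t$ and $b_j=(1-\phi_j)a_j$, it is comparable to
\[
(\sigma_i-\sigma_j)^2+\{b_i-b_j+(\phi_i-\phi_j)\mu_{t-1}\}^2+(\phi_i-\phi_j)^2v_{t-1},
\]
and hence to $|\psi_i-\psi_j|^2\asymp\kappa^2$.

In (c), the variance is at most $CN$ by (a) and Isserlis' formula. All $L^q$ norms are equivalent on Gaussian polynomials of degree two \citep[Theorem 5.10]{Janson}, which gives the claim.
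\eop

\pf{Lemma \ref{count}}
Consider an arc of length $x\le1$. The real numbers $t$ for which $t/\Delta$ lies in the arc form intervals of length $\Delta x$, repeated with period $\Delta$. The number of integers $t\in[1,N]$ in these intervals therefore lies between
\begin{equation}\label{arc}
(N/\Delta-2)_+(\Delta x-1)_+\quad\text{and}\quad(N/\Delta+2)(\Delta x+1).
\end{equation}
This proves (a) for $w=0$, because the integer part of $|y-y'|$ contributes exactly. In general, $\chi_r$ satisfies the triangle inequality, and
\[
\sum_t\chi_r(y_t,y+t/\Delta)\le\sum_t\chi_r(y-w+t/\Delta,\,y+w+t/\Delta)\le C(Nw+N/\Delta).
\]
The same bound holds for $y_t'$, and (a) follows.

For (b), choose $U$ with $U/\Delta\to\infty$ and $U=o(N)$. Apply (a) on consecutive blocks of lengths between $U$ and $2U$. By \eqref{fclt}, $E|Y_t-Y_t'|=O(h)$ for $t\le N$. The expected error on each block is thus at most $C(Uw_U+U/\Delta+\Delta h)=o(Uh)$.
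\eop

\pf{Lemma \ref{passage}}
Note that $D_k\le k$. Let $N=\lceil(k+2)\Delta\rceil$ and $W=\max_{t\le N}|Z_t|$. If $W\le1$, then $|\tau_k/\Delta-D_k(Y_0)|\le W+1/\Delta$. This event contributes at most $C\nu^p$ to either moment.

The event $W>1$ has probability at most $C\nu^p$. On it, $\tau_k\le(1+K)N$, where $K$ indexes the first later block of $N$ steps whose own value of $W$ is at most one. The variable $K$ is geometric, has bounded moments, and is independent of $W$.
\eop

\pf{Lemma \ref{pilot}}
Condition on $Y$. Put $\bar L=E(L\mid Y)$, $W=\max_{-N_0<t\le0}|Y_t-Y_0-t/\Delta|$ and $x_0=C_0(W+1/\Delta)$, where $C_0$ is a large constant. Let $K(y)$ be the number of $t\in(-N_0,0]$ with $S(y+t/\Delta)\ne S_t$. Lemma \ref{count}(a) gives $K(Y_0)\le CN_0(W+1/\Delta)$.

A rotation through a distance $x\le\frac12$ moves a subarc of length $\min(x,\min_j\ell_j)$ out of the shortest regime. Hence \eqref{arc} gives $K(y)+K(Y_0)\ge cN_0d(y,Y_0)$ when $d(y,Y_0)\ge x_0$. By Lemma \ref{gauss}(b), for such $y$,
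\[
\bar L(Y_0)-\bar L(y)\ge c\kappa^2K(y)-C\kappa^2K(Y_0)\ge c\kappa^2N_0\,d(y,Y_0).
\]

Let $x\ge x_0$, and move $y$ from $Y_0$ through a distance $\min(2x,\frac12)$ in either direction. Then $L-\bar L$ changes by the successive addition of at most $CN_0x$ terms. Each is $\kappa$ times a polynomial as in Lemma \ref{gauss}(c), and each time index is used at most $m$ times. If all sums of $N$ consecutive terms have sixth moment at most $CN^3$, then so does the maximal partial sum of $N$ terms, with a larger constant \citep{Moricz}. Markov's inequality now gives
\[
P\{x\le d(\hat Y,Y_0)<2x\mid Y\}\le C(\kappa^2N_0x)^{-3}\le C(h/x)^3 .
\]
Summing over dyadic $x\ge x_0+h$ yields $E\{d(\hat Y,Y_0)^p\mid Y\}\le C(x_0+h)^p$. Finally, $\|x_0\|_p\le Cw_{N_0}\le C(h+\nu)$.
\eop

\pf{Proposition \ref{limit}}
We use two identities for a square integrable Hilbert-valued signal observed in independent white noise, at signal-to-noise ratio $s$. The mutual information equals $s/2$ times the integrated causal mean squared error \citep{Duncan,MZ}. Its derivative in $s$ equals half the integrated noncausal mean squared error, which is nonincreasing in $s$ \citep{GSV,Zakai}.

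Let $I_v(A,s)$ be the mutual information between $B$ and $\cX$ in version $v$, conditional on the pieces when $v=\sh$. Then $I_v(A,\cdot)$ is concave, and
\begin{equation}\label{ident}
I_M(A,1)=\frac12\int_0^Ag_M(u,u)\,du,\qquad \partial_sI_v(A,1)=\frac12\int_0^Ag_v(u,A)\,du .
\end{equation}

\noindent{\bf 1. Version $0$.}
Revealing $B$ on $[0,u']$ turns the problem on $[0,u'+u]$ into a translate of the problem on $[0,u]$. Hence $g_0(u,u)$ is nondecreasing, and $c_\gamma$ exists. It is positive because the posterior is equivalent to the prior.

The integers $\lfloor B_1\rfloor,\dots,\lfloor B_{\lfloor A\rfloor}\rfloor$ have joint entropy at most $CA$, since their differences have bounded absolute means. Given these integers, the remaining information is at most the expected divergence $\frac12E\int_0^A|B_u-\lfloor B_{\lfloor u\rfloor}\rfloor|\,du\le CA$. Thus $I_0(A,1)\le CA$, and $c_\gamma<\infty$ by \eqref{ident}.

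Stretching time by $a$ and space by $a^{1/\gamma}$ preserves the law of $B$ and multiplies squared distances between signals by $a^{1+1/\gamma}$. Therefore $I_0(A,s)=I_0(s^{\gamma/(1+\gamma)}A,1)$. For $v=0$ we conclude that
\begin{equation}\label{rate}
I_v(A,s)/A\to\tfrac12c_\gamma\,s^{\gamma/(1+\gamma)}\qquad\text{for every }s>0 .
\end{equation}

\noindent{\bf 2. Version $M$.}
The chain rule gives $I_M=I_0+I(B_0;\cX)$. Moving $B_0$ by at most $1/A$ changes the law of $\cX$ by a divergence of at most $s/2$. Rounding $B_0$ to a multiple of $1/A$ therefore shows that $I(B_0;\cX)\le\log(2MA+2)+s/2$. So \eqref{rate} holds for $v=M$.

\noindent{\bf 3. The shuffled version.}
Since $\cX$ is independent of the shuffled pieces given $B$, we have $I_\sh\le I_0$. For the converse, fix an integer $K$. For $R\ge K$, let $\mathcal E_R$ be the $\sigma$-field generated by the unordered collection of the first $R$ pieces and by the sequence of all later pieces. Put $\varepsilon_R=I(\mathcal E_R;\cX_{[0,K]})$.

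We claim that $\varepsilon_R\to0$. Let $q(x,B)$ be the density of the law of $\cX_{[0,K]}$ given $B$ with respect to its marginal law, and put $q_R(x)=E\{q(x,B)\mid\mathcal E_R\}$. Then $\varepsilon_R$ is the mean of $q_R\log q_R$ under the product of the marginal laws. Reverse martingale convergence and the Hewitt--Savage law give $q_R\to1$ almost everywhere. Also,
\[
-1\le q_R\log q_R\le E(q\log^+q\mid\mathcal E_R),
\]
and the right side is uniformly integrable because $I_0(K,s)<\infty$. This proves the claim.

Split the pieces into consecutive groups of $K$, apply the chain rule, and retain in each term only the observations made during that group. Given the first $i$ groups, what is known about the rest is the unordered collection of the remaining $A-iK$ pieces. By translation invariance,
\[
I_\sh(A,s)\ge\sum_{i=0}^{\lfloor A/K\rfloor-1}\{I_0(K,s)-\varepsilon_{A-iK}\}.
\]
Divide by $A$, and let $A\to\infty$ and then $K\to\infty$. This gives \eqref{rate} for $v=\sh$.

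When concave functions converge to a differentiable function, their derivatives converge. Hence \eqref{ident} and \eqref{rate} give both limits in the proposition.

\noindent{\bf 4. Bounds for $c_2$.}
A distribution function $F$ with density $f$ has entropy
\[
E\log\frac{F(1-F)}{f}-E\log\{F(1-F)\}\le\log\int F(1-F)+2 .
\]
So the conditional entropy $\mathcal H(u)$ of $B_u$ given $\cX_{[0,u]}$ in version $0$ is at most $2+\log c_2$. It is finite for $u>0$. By \eqref{ident}, the observations in $[u,u+\delta]$ add at most $c_2\delta/2$ to the information. The conditional entropy power inequality then gives
\[
\mathcal H(u+\delta)-\mathcal H(u)\ge\tfrac12\log\big(1+2\pi e^{-3}c_2^{-2}\delta\big)-\tfrac12c_2\delta .
\]
The right side cannot be positive, because $\mathcal H$ is bounded above. Letting $\delta\to0$ gives $c_2^3\ge2\pi e^{-3}$.

For the upper bound we use a tracking loop that looks only near the estimated edge, a device familiar in communications \citep{HA}. Let $b=(2/3)^{1/3}$ and $\Psi(x)=b^{-1}\tanh\{x/(2b)\}$, so that $\int(\Psi')^2=1$. Solve the Lipschitz equation
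\[
d\hat B_u=\int\Psi'(x-\hat B_u)\,\cX(du,dx)-\Psi(\hat B_u)\,du .
\]
Then $B-\hat B$ is a diffusion with drift $-\Psi$ and variance $2$ per unit time. Its invariant distribution function $F$ is logistic with scale $b$, and an independent choice of $\hat B_0$ makes it stationary. Estimating $1(B_u\le x)$ by $F(x-\hat B_u)$ gives $g_0(u,u)\le\int F(1-F)=b$.
\eop

\pf{Lemma \ref{local}}
Let $Y^0=Y$ on $[t_0,t_1]$. Let $Y^1,Y^2,\dots$ be draws from its conditional law given $\Gamma$, independent of each other and of $(X,Y)$ given $\Gamma$. Shift the paths by integers so that they start within $Mh$ of the phase recorded in $\Gamma$, with $M=0$ in the shuffled version. Subtract this phase and the mean motion, divide by $h$, and rescale time by $T$. Call the resulting paths $B^{i}_n$.

In version $M$, the variable $\xi$ is independent of $\Gamma$, so these paths are independent. In the shuffled version they are independent rearrangements of the same blocks. In both cases, \eqref{fclt} shows that they converge jointly to the corresponding paths $B^0,B^1,\dots$ of the limit problem. By Lemma \ref{count}(b) and $\kappa^2Th\to1$,
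\[
v_{ii'}:=\sum_j\kappa_j^2\sum_{t_0<t\le t_1}\chi_{r_j}(Y^i_t,Y^{i'}_t)=\int_0^A|B_n^i-B_n^{i'}|+o_P(1).
\]

Put $\Lambda_i=\sum_{t_0<t\le t_1}\{l_t(S(Y_t^i))-l_t(S_t)\}$ for $i=1,\dots,q$, and condition on all the latent paths. Only $O_P(\kappa^{-2})$ terms are nonzero. With probability tending to one, at most one threshold separates the paths at any time.

Expand each term to second order in the parameter, about $\psi_{S_t}$. The remainders sum to $O_P(\kappa)$. The linear terms are martingale differences, and their fourth moments sum to $O_P(\kappa^2)$. Their conditional covariances, and the second-order terms, are $\kappa^2$ times quadratic polynomials with bounded coefficients. By Lemma \ref{gauss}(c), these sums may be replaced by their means with error $O_P(\kappa)$. By Lemma \ref{gauss}(a), the means may be computed, with error $O_P(\kappa)$, from the Fisher information
\[
\mathrm{diag}\{(1-\phi_1)^2/\sigma_1^2,\ 1/(1-\phi_1^2),\ 2/\sigma_1^2\}.
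\]
The martingale central limit theorem shows that $(\Lambda_i)$ is asymptotically normal, with means $-v_{i0}/2$ and covariances $(v_{i0}+v_{i'0}-v_{ii'})/2$. Thus, jointly with the paths, the $\Lambda_i$ converge in distribution to
\[
\iint(f_{B^i_u}-f_{B^0_u})\,d\mathcal W-\frac12\int_0^A|B^i_u-B^0_u|\,du ,
\]
which are the log-likelihood ratios of \eqref{edge}.

Both $e^{\Lambda_1}$ and its limit have mean one, so the sequence $e^{\Lambda_1}$ is uniformly integrable. For bounded continuous $\varphi$, put
\[
Q(\varphi)=E\big[\varphi\{(Y_0^1-Y_0^0)/h\}\,e^{\Lambda_1}\mid X,Y,\Gamma\big].
\]
The analogous terms for $i=1,\dots,q$ are conditionally i.i.d. By uniform integrability, their average tends to $Q(\varphi)$ in $L^1$ as $q\to\infty$, uniformly in $n$. The same holds in the limit problem. Hence finitely many $Q(\varphi)$ converge jointly in distribution to their counterparts, and the counterpart of $Q(1)$ is positive.

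Bayes' formula gives $\int\varphi\,dF_{\cG_v}=Q(\varphi)/Q(1)$, except that the density of $X_{t_0}$ given the phase at time $t_0$ has been left out. By Lemma \ref{gauss}(a), this density varies with the phase by a factor of at most $\exp\{C\kappa(1+X_{t_0}^2)\}=1+o_P(1)$. This proves the first claim.

Jointly with $\Gamma$, a posterior draw $Y'$ has the same law as $Y$. So $\|d(Y_0,Y_0')\|_p=O(h)$ by \eqref{fclt}, and the second claim follows by uniform integrability.
\eop

\pf{Proposition \ref{phase}}
Fix $\eta>0$.

\noindent{\bf 1. Lower bound.}
By Proposition \ref{limit}, we can choose $(v,u,A)$ with $g_v(u,A)\ge c^*-\eta$. We take $v=0$ and $u=A$ in case p, and $v=\sh$ in case r. Then $\Gamma$ determines the phase at time $t_0$, and in case r also at time $t_1$. By the Markov property, the observations outside the window do not affect the posterior, so $\pi_{\cG\vee\sigma(\Gamma)}=\pi_{\cG_v}$. Now \eqref{pyth} and Lemma \ref{local} give $\liminf G(\cG)/h\ge c^*-\eta$.

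\noindent{\bf 2. Upper bound.}
Fix $M>0$. Choose $(u,A)$ with $g_M(u,A)\le c^*+\eta$, taking $u=A$ in case p. With $\Gamma$ from version $M$, put $\cG'=\cG\vee\sigma(\Gamma)$. Since $\cG'\supset\cG_M$, we have $\limsup G(\cG')/h\le c^*+\eta$.

Let $\tilde Y$ be the estimator of Lemma \ref{pilot} computed at time $t_0$, and put $\tilde\Gamma=\tilde Y-Mh\xi\bmod1$. The laws of $(X,Y,\Gamma)$ and $(X,Y,\tilde\Gamma)$ differ in total variation by at most $Ed(\tilde Y,Y_{t_0})/(2Mh)\le C/M$. Here $C$ does not depend on $M$, $u$ or $A$. Given $\cG$, the variable $\tilde\Gamma$ is independent of $Y$. Therefore $E\|\pi_\cG-\pi_{\cG'}\|_{TV}\le 2C/M$.

From the definition of $\cD$,
\[
\cD(\pi_\cG,\pi_{\cG'})\le\|\pi_\cG-\pi_{\cG'}\|_{TV}\int d(y,\hat Y)\,(\pi_\cG+\pi_{\cG'})(dy).
\]
The integral has $L^p$ norm at most $Ch$ by Lemma \ref{pilot}. H\"older's inequality and \eqref{pyth} give $G(\cG)-G(\cG')\le ChM^{1/p-1}$. Letting $M\to\infty$ and $\eta\to0$ proves that $G(\cG)/h\to c^*$.

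\noindent{\bf 3. Limit law.}
Put $\varrho(F,F')^2=\int(F-F')^2e^{-|x|}dx$. This metrizes weak convergence on the compact space of laws on $[-\infty,\infty]$. For any $\cG'\supset\cG$, Lemma \ref{pilot} gives
\begin{equation}\label{mom}
E\int|x|^p\,dF_{\cG'}(x)\le C .
\end{equation}
For almost every $x$ with $|hx|\le\frac14$, the value $F_{\cG'}(x)$ differs from $\pi_{\cG'}(H_{Y_0+hx-1/2})$ by at most $\pi_{\cG'}\{y:d(y,Y_0)\ge\frac14\}$. The mean of this bound is $O(h^p)$. Hence, by \eqref{pyth},
\begin{equation}\label{merge}
E\varrho(F_\cG,F_{\cG'})^2\le C\{G(\cG)-G(\cG')\}/h+o(1).
\end{equation}

For the $\sigma$-field of Step 1, the right side is at most $C\eta+o(1)$. By Lemma \ref{local}, the corresponding $F_{\cG'}$ has a limit law that is determined by the limit problem. Since $\eta$ is arbitrary, the laws of $F_\cG$ form a Cauchy sequence in the Prokhorov metric, and their limit depends only on $\gamma$ and $*$. By \eqref{mom}, the limit has no mass at infinity.

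Finally, $\mathrm{CRPS}(F)=\int|x|\,dF-\frac12\iint|x-x'|\,dF\,dF$. The true phase and two posterior draws are exchangeable. By \eqref{mom}, both integrals therefore have mean $2c^*$ in the limit.
\eop

\pf{Theorem \ref{thm1}}
We may pass to subsequences throughout.

(a) If $h$ is bounded away from zero, it suffices that $\hat\tau_k$ and $\tau_k$ are $O_P(\Delta)$. Suppose that $h\to0$. Since $Y_0$ is uniform, Lemma \ref{pilot} shows that, with probability tending to one, the short arc between $\hat Y$ and $Y_0$ contains no threshold. Then $|D_k(\hat Y)-D_k(Y_0)|=d(\hat Y,Y_0)$, and Lemmas \ref{passage} and \ref{pilot} apply.

(b) Suppose first that $h/\nu$ is bounded. Condition on $(X_t,Y_t)_{t\le0}$ and put $D=D_k(Y_0)$. We have $\tau_k\le t$ if and only if $Z_t\ge D-t/\Delta$. By \eqref{fclt} and $\nu\Delta\to\infty$, the variable $(\tau_k-\Delta D)/(\nu\Delta)$ is asymptotically distributed as $-B_D$, uniformly in $D\in[\eta,k]$. This law is continuous and $P(D<\eta)\le m\eta$, so the claim follows.

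Now suppose that $h/\nu\to\infty$. For $N\ge\Delta$, define a law $P'$ by generating $X_t$, $-N<t\le0$, from regime $S\{Y_{-N}+(t+N)/\Delta\}$ instead of $S_t$. By Lemmas \ref{gauss}(b) and \ref{count}(a), the laws of $(Y,X_{-\infty:0})$ satisfy
\begin{equation}\label{kl}
\mathrm{KL}(P\|P')\le C\kappa^2Nw_N=C(w_N/h)^{1+\gamma}.
\end{equation}
Under $P'$, the increment $Y_0-Y_{-N}$ is independent of the pair formed by the data and the phase at time $-N$.

Choose $N$ with $w_N\sim\eta\min(1,h)$. By Lemma \ref{passage}, outside an event of vanishing probability, the event in (b) forces $Y_0$ into a union of $m$ arcs of length $o(w_N)$ that are determined by the data. This has $P'$-probability $o(1)$, because $w_N$ is bounded and $Z_N/w_N$ has a continuous limit law. By \eqref{kl} and Pinsker's inequality, its $P$-probability is at most $C\eta^{(1+\gamma)/2}+o(1)$. Let $\eta\to0$.

(c) Here $h\to\infty$. Choose $N$ with $w_N\to\infty$ and $w_N/h\to0$, so that \eqref{kl} tends to zero. For fixed $R$, take $N'\le N$ with $w_{N'}\to R$. For each integer $j\neq0$,
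\[
|Ee^{2\pi ijZ_N}|\le|Ee^{2\pi ijZ_{N'}}|\to|Ee^{2\pi ijRB_1}|,
\]
and the limit is small when $R$ is large. So under $P'$ the phase $Y_0$ is asymptotically uniform given the data. The function $\varphi\circ D_k$ has bounded variation, and the claim follows from Lemma \ref{passage}.
\eop

\pf{Theorem \ref{thm2}}
(a) Let $(Y',\tau_k')$ be a conditionally independent copy of $(Y,\tau_k)$ given $\mathcal F^*$. Shift $Y'$ by an integer so that $|Y_0'-Y_0|=d(Y_0,Y_0')$. With probability tending to one, no threshold separates $Y_0$ from $Y_0'$. By Lemma \ref{passage} and $\nu=o(h)$,
\begin{equation}\label{transfer}
(\tau_k'-\tau_k)/(h\Delta)=-(Y_0'-Y_0)/h+o_P(1).
\end{equation}
Thus (a) holds, and $\Pi^*$ is the mirror image of the limit in Proposition \ref{phase}.

(b) The periodic function $D_k$ has slope $-1$ and a jump of size $\ell_{j+k}$ at $r_j$. With $\delta=\min(1,|y-y'|)$,
\begin{equation}\label{jump}
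\{D_k(y)-D_k(y')\}^2=\sum_j\ell_{j+k}^2\chi_{r_j}(y,y')+O\Big(\delta\sum_j\chi_{r_j}(y,y')+\delta^2\Big).
\end{equation}
Indeed, if $\delta<\min_j\ell_j$, then at most one threshold separates the two points. Otherwise $\delta\ge c$ and the bound is immediate.

Let $\cG$ be as in Proposition \ref{phase}, and let $Y'$ be a copy given $\cG$, shifted as in (a). Choose $U$ with $U/\Delta\to\infty$ and $U/T\to0$. Let $W$ be the sum of $|Y_0-Y_0'|$, $1/\Delta$, and the maximal deviations of the two paths from their mean motion on $[-U,U]$. Then $\|W\|_p\le Ch$.

Average \eqref{jump} over the pairs $(Y_t,Y'_t)$, $1\le t\le U$. By Lemma \ref{count}(a), the error term contributes at most $CW\min(1,W)\le CW^p$, whose mean is $o(h)$. For the main term we use Lemma \ref{count}(b) and $E|Y_t-Y_t'|=2G(\cG)+O(w_U)$, where $w_U=o(h)$. The same argument applies to negative times. For either sign we obtain
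\begin{equation}\label{avg}
\frac1U\sum_{t=1}^UE\,\Var\{D_k(Y_{\pm t})\mid\cG\}=c^*h\sum_j\ell_j^2+o(h).
\end{equation}

It remains to pass from this average to time $0$. Let $n_2=0$ in case p and $n_2=n$ in case r. A longer window gives a smaller expected conditional variance. So, by stationarity, for $1\le t\le U$,
\begin{align*}
E\,\Var\{D_k(Y_{-t})\mid X_{-n-U:n_2}\}&\le E\,\Var\{D_k(Y_0)\mid X_{-n:n_2}\}\\
&\le E\,\Var\{D_k(Y_t)\mid X_{-n+U:n_2}\}.
\end{align*}
Averaging over $t$ and using \eqref{avg} shows that the middle term is $c^*h\sum_j\ell_j^2+o(h)$. By Lemma \ref{passage}, $\|\tau_k/\Delta-D_k(Y_0)\|_2^2\le C\nu^p=o(h)$. This completes the proof.
\eop

\pf{Theorem \ref{thm3}}
In choosing tuning constants, we use the values of $\Delta$ and $T$ for one fixed member of $\Theta_n$. By \eqref{pool} and $\nu\Delta\to\infty$, we have $T\le\Delta^3$ and $\kappa^2\ge\Delta^{-3}$.

For each $m$, place a grid of mesh $\Delta^{-6}$ on the values of $(\Delta,\nu,r_1,\dots,r_{m-1},\psi_1,\dots,\psi_m)$, and select one member of $\Theta_n$ from each occupied cell. This gives a set $\Theta'$ with $\log|\Theta'|=O(\log\Delta)$. Write $\theta$ for the true model and $\theta'$ for the representative of its cell. For an integer $A$, let $P^A_\vartheta$ be the stationary law of $X_{0:AT}$ under a model $\vartheta$.

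\noindent{\bf 1. A random gap refreshes the process.}
Fix $A$. Start the process under $\theta$ from any phase and any $|X_0|\le\Delta$, and let $t_*$ be independent and uniform on $\{T+1,\dots,2T\}$. We claim that the law of $X_{t_*:t_*+AT}$ is within $o(1)$ of $P^A_{\theta'}$ in total variation.

Apply Lemma \ref{count}(b) to the paths $Y$ and $Y-\delta h$. It shows that the phase at time $t_*$ falls in any given arc of length $\delta h$ with probability $\delta h+o(h)$. This phase can therefore be coupled to within $o_P(h)$ with a uniform phase.

After time $t_*$, the rescaled walks under $\theta$ and $\theta'$ have the same limit. They can thus be coupled so that their distance in $L^1[0,A]$ is $o_P(1)$. Apply Lemma \ref{count}(a) on blocks, as in the proof of Lemma \ref{count}(b). The two regime sequences then differ at $o_P(Th)=o_P(\kappa^{-2})$ times. Given the paths, Lemma \ref{gauss} and the choice of mesh show that the divergence between the two laws of the window is $o_P(1)$. This proves the claim.

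The claim holds along every sequence, and hence uniformly over $\Theta_n$ and the starting values. We may therefore let $A\to\infty$ so slowly that it remains true and that $n/(AT\log\Delta)\to\infty$.

\noindent{\bf 2. The forecast.}
Let $U\asymp\Delta$ be an integer that exceeds $2k$ times every mean cycle length in $\Theta_n$, and put $J=\lfloor T/U\rfloor$. Draw $\iota$ uniformly from $\{0,\dots,J-1\}$ and put $N=(A-1)T+\iota U$. Going backwards from time $-N$, place $K=\lfloor n/(AT+2T)\rfloor-1$ windows of length $AT$, each followed by an independent gap distributed as $t_*$. By stationarity, the windows have the same joint law as if they had been placed going forwards.

Let $\hat P$ be the empirical law of these $K$ windows. Let $\hat\theta$ minimize $\max_E|\hat P(E)-P^A_\vartheta(E)|$ over $\vartheta\in\Theta'$. Here $E$ ranges over the sets on which the density of one member of $\Theta'$ exceeds that of another. Define
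\[
\hat F(t)=P_{\hat\theta}(\tau_k\le t\mid X_{-N:0}).
\]

We have $K/\log|\Theta'|\to\infty$ and $P(|X_0|>\Delta)\to0$. Step 1, Azuma's inequality and a union bound show that the criterion is $o_P(1)$ at $\theta'$. The total variation distance between $P^A_{\hat\theta}$ and $P^A_{\theta'}$ is at most twice this value. By Step 1, $\|P^A_{\hat\theta}-P^A_\theta\|_{TV}=o_P(1)$.

Step 1 also shows that $(\iota,X_{-N:0})$ is independent of $\hat\theta$ up to $o(1)$ in total variation. In comparing $\hat F$ with $P_\theta(\tau_k\le\cdot\mid X_{-N:0})$, we may thus replace $\hat\theta$ by a deterministic sequence $\vartheta\in\Theta_n$ with $\|P^A_\vartheta-P^A_\theta\|_{TV}\to0$.

Put $\cG=\sigma(\iota,X_{-N:0})$. From now on, a prime marks a quantity computed under $\vartheta$. Bounds in probability for $\cG$-measurable quantities hold under one of the two models if and only if they hold under the other.

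\noindent{\bf 3. The two models forecast the same moments.}
Within a window of length $AT$, consider the $U$ observations that follow time $(A-1)T+iU$, for $0\le i<J$. Let $1-\omega_i$ be the Hellinger affinity between their conditional laws under $\theta$ and $\vartheta$, given the earlier part of the window. Let $R$ be the likelihood ratio up to the end of the last of these blocks. Then $R\to1$ in probability, and successive conditioning gives
\[
E_\theta\Big\{\sqrt R\Big/\prod_i(1-\omega_i)\Big\}\le1 .
\]
This forces $\sum_i\omega_i\to0$ in probability. Hence $\omega_\iota=o_P(1/J)=o_P(\kappa^2h\Delta)$.

Let $\zeta$ be the vector formed by $\zeta_t=(X_t,X_t^2,X_tX_{t-1})$ for $\sqrt\Delta\le t\le U$. Sums over $t$ below refer to this range. Let $\mu(\psi)$ be the mean of $\zeta_t$ in a stationary AR(1) model with parameter $\psi$. The map $\mu$ is bi-Lipschitz. Put $\bar\mu_t=E\{\mu(\psi_{S_t})\mid\cG\}$.

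The recursions in the proof of Lemma \ref{gauss} apply from the starting value $X_0$, with an additional error $C\lambda^t(1+X_0^2)$. The expected number of changes before time $U$ is bounded. Therefore
\[
E\sum_t|E(\zeta_t\mid Y,\cG)-\mu(\psi_{S_t})|^2\le C\kappa^2 ,
\]
and the covariance matrix of $\zeta$ given $(Y,\cG)$ has operator norm at most $C(1+X_0^2)$. Comparing $S_t$ with $S(\hat Y+t/\Delta)$ and using Lemmas \ref{count}(a) and \ref{pilot}, we also get
\[
E\sum_t|\mu(\psi_{S_t})-\bar\mu_t|^2\le C\kappa^2h\Delta\to0 .
\]
So the covariance matrix of $\zeta$ given $\cG$ has norm $O_P(1)$ in both models.

Suppose that two laws have affinity $1-\omega\ge3/4$. By the Cauchy--Schwarz inequality, the squared difference between the two means of a statistic is at most $8\omega$ times the sum of its two variances. Apply this to the projection of $\zeta$ on the difference of its two conditional means. Since $h\Delta\to\infty$, we obtain
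\begin{equation}\label{curves}
\sum_t|\bar\mu_t-\bar\mu_t'|^2=o_P(\kappa^2h\Delta).
\end{equation}

\noindent{\bf 4. The moments determine the forecast.}
Put $F_l(t)=P(\tau_l\le t\mid\cG)$ and $\hat\tau_l=\Delta D_l(\hat Y)$. The points $\hat\tau_l$ are at least $c\Delta$ apart, and $\Delta/\hat\tau_1=O_P(1)$. If $\hat Y$ is at distance at least $\eta$ from the thresholds, then $|D_l(y)-D_l(\hat Y)|\le C\eta^{-1}d(y,\hat Y)$. Hence Lemmas \ref{passage} and \ref{pilot} give
\[
E(|\tau_l-\hat\tau_l|\mid\cG)=O_P(h\Delta)\qquad\text{for each fixed }l .
\]

Choose a constant $l_0$ with $\hat\tau_{l_0}\ge2U$. With conditional probability $1-o_P(1)$, we have $S_0=S(\hat Y)$ and $\tau_{l_0}>U$. Thus, uniformly in $t\le U$,
\begin{equation}\label{ramps}
\bar\mu_t=\mu(\psi_{S(\hat Y)})+\sum_{l<l_0}b_lF_l(t)+o_P(\kappa),
\end{equation}
where the $b_l$ are the successive jumps of $\mu(\psi_j)$ after regime $S(\hat Y)$, so that $|b_l|\asymp\kappa$. The same holds under $\vartheta$.

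Outside events of arbitrarily small probability, these stochastic orders can be replaced by deterministic ones. We may thus argue along an arbitrary sequence of samples for which they hold, and pass to subsequences.

Fix $l\le k$ and put $t=\lfloor\hat\tau_l+xh\Delta\rfloor$. Along a subsequence, $F_l(t)$ converges to a proper distribution function $F(x)$, and $b_l/\kappa\to b\ne0$. By \eqref{ramps}, $\bar\mu_t/\kappa$ converges to $bF(x)$ after constants are subtracted. By \eqref{curves}, so does $\bar\mu_t'/\kappa$, locally in $L^2$.

This limit is not constant. So \eqref{ramps} under $\vartheta$ forces some $\hat\tau'_{l'}$ to lie within $O(h\Delta)$ of $\hat\tau_l$. For the corresponding limits $b'$ and $F'$, the function $bF-b'F'$ is constant. Letting $x\to\pm\infty$ gives $b=b'$, and then $F=F'$.

The map $l\mapsto l'$ is strictly increasing, so $\hat\tau_k\ge\hat\tau_k'-O(h\Delta)$. Exchanging the two models gives the reverse inequality. Hence $k$ is matched with $k$. It follows that the L\'evy distance between $F_k$ and $F_k'$, in units of $h\Delta$, tends to zero in probability.

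By Proposition \ref{phase}, \eqref{merge} and \eqref{transfer}, the same is true of the distance between $F_k$ and $P_\theta(\tau_k\le\cdot\mid X_{-n:0})$. Apply Theorem \ref{thm1}(b) to the center of the most probable interval of length $\delta_nh\Delta$. It shows that the latter law gives mass $o_P(1)$ to all such intervals, uniformly, whenever $\delta_n\to0$. Convergence in the L\'evy distance therefore implies convergence in the supremum distance. The statements about the limit law and the prediction interval now follow from Theorem \ref{thm2}(a) and the absence of large atoms.
\eop

\end{document}
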